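# The Least Possible Bias of Censoring Transformations That Use Matched Subjects in Place of Nuisance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The censoring unbiased transformations of Xu et al. (2024) need a correct nuisance model. We determine how far this requirement can be removed with $k$ matched subjects: independent records from one unknown law, with independent censoring and probability at least $\epsilon$ of being at risk at the horizon. For survival probabilities and cumulative incidences, with atoms allowed, the least worst-case bias of any transformation is exactly $\rho^k/(1+\rho^{2k})$, where $\rho=(1-\sqrt\epsilon)/(1+\sqrt\epsilon)$. Among transformations with values in $[0,1]$ it is exactly $(1-\epsilon)^k/2$. The same subjects shrink a total variation bound on the doubly robust remainder by the factor $2\rho^k/(1+\rho^{2k})$, and no smaller factor is valid for all working models. For continuous laws, restricted means, and separable effects with continuous hazards, the least bias has order $\rho^k$. Under censoring positivity alone, it has order $k^{-2}$ for probabilities. The upper bounds come from a binary search that turns $k$ censored records into one uncensored record seen a binomial number of times. Consequently, in matched sets with unrestricted heterogeneity between sets, learning effects on probabilities has the same minimax risk as when outcomes are simply missing.

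*Keywords:* Censoring unbiased transformation; Chebyshev polynomial; competing risks; exchangeability; minimax bias; separable effects

## 1 Introduction

A censoring unbiased transformation (CUT) replaces a censored record by a number whose conditional mean is the survival quantity of interest. Xu et al. (2024) construct CUTs for total and separable effects and pass them to heterogeneous treatment effect (HTE) learners. Each of their guarantees rests on a nuisance model. Their augmented inverse probability of censoring weighted (AIPCW) CUTs for total effects need the event model or the censoring model to be right. Their CUTs for separable effects need both cause-specific hazards.

We ask how close to unbiased a transformation can be when no model is right. A single record can do little, so we let the transformation use $k$ subjects who share a law. This situation arises in fine strata, and in families or centers whose unmeasured traits drive both failure and dropout. The hazards of such a group cannot be estimated consistently, however many groups are sampled.

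The classical model-free choice is the Kaplan–Meier estimator within the group. If a subject is at risk at the horizon with probability at least $\epsilon$, its bias is at most $(1-\epsilon)^k$ (Gill, 1980). Stute (1994) studied this bias for general integrals, and Stute and Wang (1994) studied its jackknife correction. Under the same positivity condition, we find the exact minimax bias for every $k$. For small $\epsilon$ it decays like $e^{-2k\sqrt\epsilon}$ rather than $e^{-k\epsilon}$, so the necessary group size falls from order $1/\epsilon$ to order $1/\sqrt\epsilon$. The improvement is compatible with double robustness, but it forces the transformation to leave $[0,1]$.

Gains from Chebyshev polynomials are known when the unknown is a single sampling probability, as in estimating unseen species (Wu and Yang, 2019). Related polynomial methods bound average effects in panel and matched data (Davezies et al., 2021; Lee and Weidner, 2021). Higher-order influence functions also use several subjects to reduce bias, but they expand around a pilot estimate (Robins et al., 2008). Under censoring, the unknown consists of whole hazard functions and the target is a product integral. Our main contribution is an exact reduction of this problem to the problem with one sampling probability. We know of no earlier reduction of this kind, and no earlier determination of the minimax bias.

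Section 2 sets out the model. Section 3 gives the reduction, the optimal transformations and the lower bounds. Section 4 extends the lower bounds to arbitrary HTE learners. Section 5 gives numerical values, and Section 6 discusses limitations. All proofs are in the Supplementary material.

## 2 Notation and Estimands

### 2.1 Notation

Consider one treatment arm within one stratum. Let $T>0$ be the event time, $J\in\{1,\dots,j^*\}$ its cause, and $C>0$ the censoring time. Times may have atoms unless we say otherwise. A *record* is $O=(\widetilde T,\widetilde J)$, where $\widetilde T=T\wedge C$ and $\widetilde J=J\,I(T\le C)$. Write $S(t)=P(T>t)$ and $G(t)=P(C>t)$.

Fix a horizon $\tau$ and put
$$
Z=\big(T\wedge\tau,\;J\,I(T\le\tau)\big),\qquad V=\widetilde T\wedge\tau,\qquad D=I(C\ge T\wedge\tau).
$$
Both $V$ and $D$ are functions of $O$. A record with $D=1$ is *complete* and reveals $Z$. A record with $D=0$ is *censored* and has $V=C<\tau$.

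Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. For $0<\epsilon<1$, define
$$
\rho=\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon},\qquad
\kappa_k=\kappa_k(\epsilon)=\frac1{\mathsf T_k\big(\frac{1+\epsilon}{1-\epsilon}\big)}=\frac{2\rho^k}{1+\rho^{2k}}=\frac1{\cosh(2k\operatorname{artanh}\sqrt\epsilon)} .
$$
We use two theorems of Chebyshev (see Achieser, 1956; Rivlin, 1990). Over polynomials $p$ of degree at most $k$,
$$
\min_{p(0)=1}\ \max_{\epsilon\le q\le1}|p(q)|=\kappa_k,\quad\text{attained by } p^*(q)=\kappa_k\mathsf T_k\Big(\frac{1+\epsilon-2q}{1-\epsilon}\Big), \tag{1}
$$
$$
\min_{p}\ \max_{\epsilon\le x\le1}\Big|\frac\epsilon x-p(x)\Big|=\frac{1-\epsilon}2\rho^k. \tag{2}
$$

### 2.2 Estimands of interest

The target in one arm is $\theta(P)=E\,\ell(Z)$, for an outcome function $\ell$ with values in $[0,1]$. The estimands of Xu et al. use four outcomes:

- the *probability outcomes* $I(T>\tau)$ and $I(T\le\tau,J=j)$;
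- the *restricted mean outcomes* $(T\wedge\tau)/\tau$ and $\{1-(T\wedge\tau)/\tau\}I(J=j)$.

A total effect is the difference of $\theta$ between the two arms.

For separable effects, let cause 1 be the event of interest and cause 2 the competing event. Suppose the cumulative cause-specific hazards $\Lambda_j(\cdot\mid a)$ in each arm $a\in\{0,1\}$ are continuous. Let $\theta^{a_1a_2}$ be the mean of $\ell(Z)$ under the hazards $\Lambda_1(\cdot\mid a_1)$ and $\Lambda_2(\cdot\mid a_2)$, where $\ell$ is either of the two outcomes for cause $j=1$. The separable direct and indirect effects are $\theta^{1a}-\theta^{0a}$ and $\theta^{a1}-\theta^{a0}$ (Stensrud et al., 2022; Martinussen and Stensrud, 2023).

### 2.3 Identification

These quantities are causal under the consistency, ignorability and dismissible component assumptions of Xu et al., imposed within the stratum. The statistical results use the following conditions.

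**Assumption 1.** (Matching and independent censoring) The records in an arm are independent draws from one law $P$, under which $C$ is independent of $(T,J)$. The two arms are independent.

**Assumption 2.** (At-risk positivity) $P(\widetilde T\ge\tau)\ge\epsilon$.

**Assumption 3.** (Censoring positivity) $P(C\ge\tau)\ge g$, where $0<g<1$.

Assumption 1 holds throughout. Let $\mathcal P_\epsilon$ and $\mathcal P^C_g$ be the classes of laws satisfying Assumptions 2 and 3, respectively. Assumption 2 is the usual condition in Kaplan–Meier theory. Assumption 3 is the censoring condition in Theorem 3 of Xu et al.

## 3 Censoring transformations from matched subjects

### 3.1 A binomial representation of censored data

The following algorithm pretends that every censoring time precedes every event time. It searches for the boundary between them and overrules any record that contradicts the search so far.

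**Step 1.** Initialization. Set $(L,U)=(0,\infty)$.

**Step 2.** Labelling. For $i=1,2,\dots$, give record $i$ a label $\xi_i$:

- If $V_i\le L$, set $\xi_i=0$.
- If $V_i\ge U$, set $\xi_i=1$.
- If $L<V_i<U$, set $\xi_i=D_i$. Then replace $U$ by $V_i$ if $D_i=1$, and replace $L$ by $V_i$ if $D_i=0$.

**Step 3.** Output. Let $N$ be the first index with $\xi_N=1$. Record $N$ is complete, because $U=\infty$ when it is read. Set $Z^*=Z_N$ and $M=\xi_1+\dots+\xi_k$.

The first $k$ records determine $M$, and they determine $Z^*$ whenever $M\ge1$. Later records serve only in the analysis.

**Theorem 1.** (Binomial representation) *Under Assumptions 1 and 3, $N$ is finite almost surely, and there is a random variable $q\in(0,1]$ such that:*

*(i) $Z^*$ has the law of $Z$;*

*(ii) given $(Z^*,q)$, the labels are independent Bernoulli$(q)$ variables, so that $M$ is Binomial$(k,q)$;*

*(iii) $q\ge P(\widetilde T\ge\tau)$ almost surely, and $E(1/q)\le1/g$.*

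**Remark 1.** (Origins) Part (i) is a sampling form of the redistribute-to-the-right construction of Efron (1967). The shrinking interval is the version of the hook walk of Greene et al. (1979) studied by Kerov (1993), who related its limit point to the Markov moment problem. The property we add is (ii). It turns a censored sample into a capture–recapture experiment with heterogeneous capture probabilities, as in Link (2003).

### 3.2 The least possible bias

Define
$$
b_k(\mathcal P,B)=\inf_Y\ \sup_{P\in\mathcal P}\big|E_PY-\theta(P)\big| .
$$
The infimum is over all functions $Y$ of $k\ge1$ records, possibly randomized, with $|2Y-1|\le B$. Thus $B=1$ means $Y\in[0,1]$, and $B=\infty$ requires only integrability. The function $Y$ may depend on $\mathcal P$ and on any fixed working models.

For weights $w_1,\dots,w_k$, with $w_0=0$, put
$$
Y_w=\tfrac12+w_M\{\ell(Z^*)-\tfrac12\},\qquad
p_w(q)=1-\sum_{m=1}^kw_m\binom kmq^m(1-q)^{k-m},
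$$
$$
\beta_k(\epsilon,B)=\min_{\max_m|w_m|\le B}\ \max_{\epsilon\le q\le1}|p_w(q)| .
$$

**Theorem 2.** (Exact minimax bias) *Let $1\le B\le\infty$.*

*(i) For every outcome $\ell$, the transformation $Y_w$ with the minimizing weights has absolute bias at most $\beta_k(\epsilon,B)/2$ on $\mathcal P_\epsilon$. For probability outcomes,*
$$
b_k(\mathcal P_\epsilon,B)=\tfrac12\beta_k(\epsilon,B).
$$

*(ii) We have $\beta_k(\epsilon,\infty)=\kappa_k$ and $\beta_k(\epsilon,1)=(1-\epsilon)^k$. Hence, for probability outcomes,*
$$
b_k(\mathcal P_\epsilon,\infty)=\frac{\rho^k}{1+\rho^{2k}},\qquad b_k(\mathcal P_\epsilon,1)=\frac{(1-\epsilon)^k}2 .
$$

*(iii) If $\epsilon\le1/2$ and $\Gamma=k\epsilon+\sqrt{k\epsilon\min\{k,\log(2B)\}}$, then*
$$
e^{-32\Gamma}\le\beta_k(\epsilon,B)\le3e^{-\Gamma/8}.
$$

**Remark 2.** (Shape constraints) Xu et al. name unenforced shape constraints as a shortcoming of CUTs. Part (ii) gives the exact price of the most basic constraint, $Y\in[0,1]$.

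To identify the optimal constrained rule, take $w_1=\dots=w_k=1$ and average $Y_w$ over all orderings of the records. Before index $N$, the next record to exceed $L$ is uniform among the records that exceed $L$. This is Efron's redistribution, so the average is the Kaplan–Meier (or Aalen–Johansen) estimator with unassigned mass scored as $1/2$. That estimator therefore has minimax bias among estimators in $[0,1]$.

The exact lower bound uses laws with an atom at $\tau$, as occur when time is recorded on a grid. The exponent $\rho$ does not depend on this feature, and it also governs the remaining estimands.

**Proposition 1.** (Continuous laws, restricted means and separable effects)

*(i) For each of the four outcomes,*
$$
\tfrac{1-\epsilon}2\rho^k\le b_k(\mathcal P_\epsilon,\infty)\le\rho^k .
$$
*The same bounds hold if $T$ and $C$ are required to be continuous.*

*(ii) Suppose each arm supplies $k$ records from a law in $\mathcal P_\epsilon$ with continuous cumulative cause-specific hazards. For each separable direct or indirect effect, the least worst-case bias lies between $\frac{1-\epsilon}2\rho^k$ and $4\rho^k$. The lower bound holds even if there is no censoring before $\tau$.*

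If only censoring is controlled, the exponential decay disappears.

**Proposition 2.** (Censoring positivity alone) *For probability outcomes,*
$$
\frac{1-g}{16}\min\Big\{1,\frac1{gk^2}\Big\}\le b_k(\mathcal P^C_g,\infty)\le\frac{1-g}2\min\Big\{1,\frac1{gk^2}\Big\}.
$$
*In contrast, for $k\ge1/g$, the Kaplan–Meier estimator of $S(\tau)$ has worst-case bias at least $(1-g)/(2egk)$ on $\mathcal P^C_g$, however its unassigned mass is scored.*

### 3.3 Plugging matched subjects into the AIPCW CUT

One need not give up double robustness to obtain the factor $\kappa_k$. For $0\le u<\tau$, let $Q(u)=E\{\ell(Z)\mid T>u\}$. Let $\widehat Q$ be a fixed working version of $Q$ that is right-continuous and of bounded variation. Let $\widehat G$ be a fixed working version of $G$ with $\widehat G(\tau-)>0$.

In a form that allows atoms, the AIPCW CUT (Rubin and van der Laan, 2007; Xu et al., 2024) is
$$
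Y^{\rm AIPCW}(O;\widehat Q,\widehat G)=\frac{D\,\ell(Z)}{\widehat G(V-)}+\frac{(1-D)\widehat Q(V)}{\widehat G(V)}-\int_{(0,\tau)}I(T>u,C\ge u)\,\widehat Q(u)\,\mathrm d\frac1{\widehat G(u)} .
$$

Suppose subject $O_0$ has matches $O_1,\dots,O_k$. For each $u$, run the algorithm on the matches starting from $(L,U)=(u,\infty)$. Let $L_i$ be the value of $L$ after $i$ records. Write $p^*(q)=\sum_{i=0}^ka_i(1-q)^i$ and define
$$
\widetilde Q(u)=\sum_{i=0}^ka_i\big\{\ell(Z^*)I(N\le i)+\widehat Q(L_i)I(N>i)\big\}.
$$
When $k=0$ this equals $\widehat Q(u)$. We measure the errors of the working models by
$$
e_Q=|(\widehat Q-Q)(\tau-)|+\int_{(0,\tau)}|\mathrm d(\widehat Q-Q)|,\qquad e_G=\int_{(0,\tau)}|\mathrm d(G/\widehat G)| .
$$
Ying (2023) discusses why variation norms arise in such remainders.

**Theorem 3.** (Best multiple of the doubly robust remainder) *For every outcome $\ell$ and every $P\in\mathcal P_\epsilon$,*
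$$
\big|E\,Y^{\rm AIPCW}(O_0;\widetilde Q,\widehat G)-\theta(P)\big|\le\kappa_k\,e_Q\,e_G. \tag{3}
$$
*For probability outcomes, there are working models for which no function of $k+1$ records satisfies (3) on $\mathcal P_\epsilon$ with a constant smaller than $\kappa_k$.*

The new CUT is thus exactly unbiased if either working model is right. If both are wrong, its bias still vanishes geometrically in $k$.

## 4 Minimax properties

### 4.1 Definitions

We observe $n$ independent and identically distributed matched sets. Each set has an observed covariate $X$, an unobserved variable $\zeta$, and $k$ subjects per arm. Given $(X,\zeta)$, Assumption 1 holds with arm laws $P^{0},P^{1}\in\mathcal P_\epsilon$ that depend arbitrarily on $(X,\zeta)$. The HTE is
$$
\psi(x)=E\{\theta(P^1)-\theta(P^0)\mid X=x\}.
$$
Let $\mathcal M$ consist of all such laws for which $(P_X,\psi)$ lies in a given class. For example, $\psi$ may be required to be smooth.

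For a probability outcome, $q\in[\epsilon,1]$ and $y\in\{0,1\}$, define a law $P_{q,y}\in\mathcal P_\epsilon$ as follows:

- $C=\tau$ with probability $q$, and $C=\tau/2$ otherwise;
- $(T,J)$ is constant, with $T\in\{\tau,2\tau\}$ chosen so that $\ell(Z)=y$.

Under $P_{q,y}$, each subject either shows the outcome $y$ or is missing. Let $\mathcal M_0\subset\mathcal M$ be the submodel in which every arm law has this form.

### 4.2 Results

Let $Y_w^a$ be the transformation of Theorem 2 computed in arm $a$. The difference $Y^1_w-Y^0_w$ is bounded by $B$, and its regression on $X$ is uniformly within $\beta_k(\epsilon,B)$ of $\psi$. It can therefore be passed to any regression learner. The next theorem applies to all learners, whether or not they use a transformation.

**Theorem 4.** (Censoring costs exactly as much as missingness) *Consider a probability outcome.*

*(i) For every $n$ and $k$, and every loss that depends on the law only through $(P_X,\psi)$, the minimax risks over $\mathcal M$ and $\mathcal M_0$ are equal.*

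*(ii) Two laws with the same observed-data distribution have effects that differ by at most $2\kappa_k$ almost everywhere. If $\psi$ is unrestricted, this bound is attained.*

*(iii) With no covariates and $\psi$ unrestricted, the minimax mean absolute error $\mathcal R_n$ satisfies*
$$
\tfrac12\beta_k(\epsilon,4n)\le\mathcal R_n\le\inf_{B\ge1}\big\{\beta_k(\epsilon,B)+B/\sqrt n\big\}.
$$
*If $k$ and $\epsilon\le1/2$ vary with $n\to\infty$, then $\mathcal R_n\to0$ if and only if $k\epsilon\min\{k,\log n\}\to\infty$.*

By comparison, Theorem 2(ii) shows that averaging within-set Kaplan–Meier estimates is uniformly consistent only if $k\epsilon\to\infty$.

## 5 Numerical Illustration

The table evaluates Theorem 2 at $\epsilon=0.05$.

| $k$ | Least bias with $Y\in[0,1]$ | Least bias overall | Largest optimal weight |
|---|---|---|---|
| 2 | 0.451 | 0.346 | 3.2 |
| 5 | 0.387 | 0.102 | 5.9 |
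| 10 | 0.299 | 0.011 | 25.4 |

With ten subjects, the worst-case bias falls by a factor of about 28. The weights are then comparable to $1/\epsilon=20$, the largest inverse probability of censoring weight in this class.

## 6 Discussion

Matched subjects can replace the nuisance models in a CUT, up to a bias that we have determined exactly for probabilities and in order of magnitude for the other estimands of Xu et al.

There are two practical limits. First, Theorem 2(iii) shows that the full gain requires a range that grows exponentially in $k$ when $\epsilon$ is small, so $B$ should be chosen with $n$ in mind. Averaging over orderings preserves the bias and cannot increase the range or the variance. Second, the subjects must share a law. If their laws are only within total variation distance $\eta$ of a common law in $\mathcal P_\epsilon$, the bias bound of Theorem 2 increases by at most $kB\eta$.

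We have not determined the exact constants in Propositions 1 and 2. Nor have we treated censoring driven by time-varying covariates.

## References

Achieser, N. I. (1956). *Theory of Approximation*. Ungar.

Buckley, J. and James, I. (1979). Linear regression with censored data. *Biometrika* 66, 429–436.

Davezies, L., D'Haultfœuille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp.* 4, 831–853.

Gill, R. D. (1980). *Censoring and Stochastic Integrals*. Mathematisch Centrum.

Greene, C., Nijenhuis, A. and Wilf, H. S. (1979). A probabilistic proof of a formula for the number of Young tableaux of a given shape. *Adv. Math.* 31, 104–109.

Kerov, S. V. (1993). Transition probabilities for continual Young diagrams and the Markov moment problem. *Funct. Anal. Appl.* 27, 104–117.

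Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics* 59, 1123–1130.

Martinussen, T. and Stensrud, M. J. (2023). Estimation of separable direct and indirect effects in continuous time. *Biometrics* 79, 127–139.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Rubin, D. and van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. *Int. J. Biostat.* 3(1).

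Stensrud, M. J., Young, J. G., Didelez, V., Robins, J. M. and Hernán, M. A. (2022). Separable effects for causal inference in the presence of competing events. *J. Amer. Statist. Assoc.* 117, 175–183.

Stute, W. (1994). The bias of Kaplan–Meier integrals. *Scand. J. Statist.* 21, 475–484.

Stute, W. and Wang, J.-L. (1994). The jackknife estimate of a Kaplan–Meier integral. *Biometrika* 81, 602–606.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 857–883.

Xu, S., Cobzaru, R., Finkelstein, S. N., Welsch, R. E., Ng, K. and Shahn, Z. (2024). Estimating heterogeneous treatment effects on survival outcomes using counterfactual censoring unbiased transformations. arXiv:2401.11263.

Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.

# Supplementary material

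Throughout, write $\phi_m(q)=\binom kmq^m(1-q)^{k-m}$.

## A Proof of Theorem 1

**Lemma 1.** (Swapping) *Start Step 2 from any interval. Then the joint law of the label sequence and the first record labelled 1, if there is one, is invariant under finite permutations of the labels.*

*Proof.* Suppose $\xi_i\ne\xi_{i+1}$. We claim that if records $i$ and $i+1$ are swapped, each keeps its label and the interval after both is unchanged. Let $(L,U)$ be the interval before they are read.

If one of the two times lies outside $(L,U)$, it also lies outside every smaller interval. That record has the same label in either order and changes nothing. The other record meets the interval $(L,U)$ in either order, so the claim holds.

Now let both times lie inside $(L,U)$. The labels are $(0,1)$ exactly when the first record is censored and the second is complete with a strictly larger time. They are $(1,0)$ exactly when the first is complete and the second is censored with a strictly smaller time. Swapping exchanges these two cases. In both, the new interval runs from the censored time to the complete time. This proves the claim.

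The event $\{\xi_i\ne\xi_{i+1}\}$ is therefore invariant under the swap. The map that swaps the two records on this event, and does nothing elsewhere, preserves the product measure. It transposes $\xi_i$ and $\xi_{i+1}$, fixes all other labels, and preserves the order of the records labelled 1. Adjacent transpositions generate all finite permutations. ∎

*Finiteness of $N$.* Start from $(u,\infty)$, where $u<\tau$ and $S(u)>0$. On $\{N>i\}$ we have $L_i<\tau$ and, almost surely, $S(L_i)>0$. Put $h(l)=1/\{gS(l)\}$.

Given $N>i$ and $L_i=l$, the next record leaves $L$ unchanged and has label 0 with probability $1-S(l)G(l)$. It is censored at $c\in(l,\tau)$ with probability $S(c)P(C\in\mathrm dc)$. Otherwise $N=i+1$. Hence the conditional mean of $h(L_{i+1})I(N>i+1)$ is at most
$$
h(l)-\frac{G(l)}g+\frac{G(l)-g}g=h(l)-1 .
$$
Summing over $i$ gives $EN=\sum_{i\ge0}P(N>i)\le h(u)$. For $u=0$ this is $EN\le1/g$.

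*Part (i).* Let $\ell$ be any bounded measurable function, let $Q(l)=E\{\ell(Z)\mid T>l\}$, and put
$$
H_i=\ell(Z^*)I(N\le i)+Q(L_i)I(N>i).
$$
We use the identity behind the transformation of Buckley and James (1979):
$$
E\big[I(V>l)\{D\ell(Z)+(1-D)Q(V)\}\big]=S(l)G(l)Q(l).
$$
To verify it, condition on $C=c>l$. If $c<\tau$, the conditional mean is $E\{\ell(Z);\,l<T\le c\}+S(c)Q(c)=S(l)Q(l)$. If $c\ge\tau$, it is $S(l)Q(l)$ directly.

Thus $(H_i)$ is a bounded martingale, and
$$
EH_i=Q(u)\quad\text{for all }i. \tag{4}
$$
Taking $u=0$ and letting $i\to\infty$ gives $E\ell(Z^*)=E\ell(Z)$.

*Parts (ii) and (iii).* By Lemma 1, the labels are exchangeable given $Z^*$. De Finetti's theorem gives (ii), with $q$ the limiting frequency of the label 1. Since $N$ is finite, $q>0$ almost surely, and $E(1/q)=EN\le1/g$.

Finally, $L<\tau$ at all times, so every record with $V=\tau$ is labelled 1. The law of large numbers gives $q\ge P(\widetilde T\ge\tau)$. ∎

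## B Proof of Theorem 2

*Part (i).* Theorem 1 gives
$$
EY_w-\theta(P)=-E\big[\{\ell(Z^*)-\tfrac12\}\,p_w(q)\big]. \tag{5}
$$
On $\mathcal P_\epsilon$ we have $q\ge\epsilon$, which proves the upper bound.

For the lower bound, take any admissible $Y$ and the laws $P_{q,y}$ of Section 4.1. Let $v_{m,y}$ be the mean of $Y$ given that exactly $m$ records are complete. It does not depend on $q$. Put $w_m=v_{m,1}-v_{m,0}$. Then $|w_m|\le B$, and $w_0=0$ because censored records do not depend on $y$. The bias at $P_{q,0}$ minus the bias at $P_{q,1}$ equals
$$
1-\sum_{m=1}^kw_m\phi_m(q)=p_w(q). \tag{6}
$$
So for some $q$, one of the two biases has absolute value at least $\beta_k(\epsilon,B)/2$.

*Part (ii).* When $B=\infty$, $p_w$ ranges over all polynomials of degree at most $k$ with $p(0)=1$, so (1) applies. When $B=1$, we have $p_w(\epsilon)\ge\phi_0(\epsilon)=(1-\epsilon)^k$. The weights $w_1=\dots=w_k=1$ give $p_w(q)=(1-q)^k$ and attain this value.

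*Part (iii), lower bound.* Write $\beta=\beta_k(\epsilon,B)$, $A=\log(2B)$ and $h=\max\{\epsilon,A/k\}$.

If $h>1/4$, then $\Gamma\ge k\sqrt\epsilon/2$. Since $\beta\ge\kappa_k\ge\rho^k$,
$$
\log(1/\beta)\le2k\operatorname{artanh}\sqrt\epsilon\le3k\sqrt\epsilon\le6\Gamma .
$$

If $h\le1/4$, let $w$ be the minimizing weights. For complex $z\neq0$, put
$$
f(z)=p_w\big(\epsilon+h+\tfrac h2(z+z^{-1})\big).
$$
We bound $f$ on three circles.

- On $|z|=1$, the argument lies in $[\epsilon,1]$, so $|f|\le\beta$.
- On $|z|=e^2$, the argument has modulus at most $6h$. Since $p_w=\sum_{m=0}^k(1-w_m)\phi_m$, we get $|f|\le2B(1+12h)^k\le e^{13kh}$.
- If $s>0$ solves $\cosh s=1+\epsilon/h$, then $f(-e^s)=p_w(0)=1$. Here $s\le\sqrt{2\epsilon/h}\le\sqrt2$.

Hadamard's three-circles theorem gives $0\le(2-s)\log\beta+13skh$. Therefore $\log(1/\beta)\le32k\sqrt{\epsilon h}\le32\Gamma$.

*Part (iii), upper bound.* We adapt the damped Chebyshev polynomial of Wu and Yang (2019). Let $A'=\min\{k,A\}$. If $A'\le\max\{8,k\epsilon\}$, then $\Gamma\le2k\epsilon+2$, and the bound $\beta\le e^{-k\epsilon}$ from part (ii) suffices.

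Otherwise let $r=\lfloor A'/2\rfloor$ and $\delta=4r/k$. Then $A'/4\le r\le k/2$ and $\delta>\epsilon$. With $x_0=1+2\epsilon/\delta$, put
$$
R(q)=\frac{\mathsf T_r(x_0-2q/\delta)}{\mathsf T_r(x_0)},\qquad p(q)=(1-q)^{k-r}R(q).
$$
For $q\in[\epsilon,1]$, let $y=(q-\epsilon)/\delta$. If $y\le1$, then $|\mathsf T_r(1-2y)|\le1$. If $y>1$, then $(1-q)^{k-r}|\mathsf T_r(1-2y)|\le(4ye^{-2y})^r\le1$. Hence
$$
\max_{[\epsilon,1]}|p|\le\frac1{\mathsf T_r(x_0)}\le2e^{-r\sqrt{\epsilon/\delta}}\le2e^{-\sqrt{A'k\epsilon}/4}\le2e^{-\Gamma/8}.
$$

It remains to bound the weights. For $j\le r$, the quantity $q^j(1-q)^{k-r}$ is the probability that the first $j$ of $k$ Bernoulli trials succeed and the last $k-r$ fail. Given $m$ successes in all, this event has probability zero if $m>r$, and at most $(r/k)^j$ otherwise.

All roots of $R$ are positive, so its coefficients alternate in sign. It follows that $p=\sum_md_m\phi_m$, with $d_0=1$ and
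$$
|d_m|\le R(-r/k)=\frac{\mathsf T_r(x_0+\frac12)}{\mathsf T_r(x_0)}\le\mathsf T_r(3/2)\le e^r .
$$
The middle inequality holds because the ratio, written as a product over the roots of $\mathsf T_r$, decreases in $x_0\ge1$. Thus $p=p_w$ with $w_m=1-d_m$, and $|w_m|\le1+\sqrt{2B}\le B$ because $2B>e^8$. ∎

## C Proof of Proposition 1

*Part (i).* The upper bound is $\kappa_k/2\le\rho^k$.

For the lower bound, take disjoint intervals $I_1$ and $I_2$ in $(0,\tau)$, with $I_1$ earlier. For $x\in[\epsilon,1]$, define a law as follows:

- $C$ is uniform on $I_1$ with probability $1-x$, and uniform on $(\tau,2\tau)$ otherwise;
- $T$ is uniform on $I_2$ with probability $1-\epsilon/x$, and uniform on $(2\tau,3\tau)$ otherwise;
- $J=j$.

This law belongs to $\mathcal P_\epsilon$. A record has law $(1-x)\mu_1+(x-\epsilon)\mu_2+\epsilon\mu_3$, for fixed probability measures $\mu_1,\mu_2,\mu_3$. So $EY$ is a polynomial in $x$ of degree at most $k$.

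The target is $\ell_2+(\ell_3-\ell_2)\epsilon/x$, where $\ell_2$ and $\ell_3$ are the means of $\ell(Z)$ given $T\in I_2$ and given $T>\tau$. By (2), the worst-case bias is at least $|\ell_3-\ell_2|\frac{1-\epsilon}2\rho^k$. For each of the four outcomes, $|\ell_3-\ell_2|\to1$ as the intervals shrink toward zero.

*Part (ii), upper bound.* Every separable effect has the form $\pm(\theta^{a_1a_2}-\theta^{aa})$ with $a_1\ne a_2$.

With continuous cumulative hazards, the pair $(T,J)$ can be represented up to time $\tau$ as the earlier of two independent cause-specific times. For $j=1,2$, take arm $a_j$ and recode the other cause as censoring. The recoded records satisfy Assumptions 1 and 2, with event hazard $\Lambda_j(\cdot\mid a_j)$.

Theorem 1 now gives independent triples $(Z^*_j,q_j,M_j)$ for $j=1,2$. Let $Z^{**}$ be the earlier of $Z_1^*$ and $Z_2^*$. Then $E\ell(Z^{**})=\theta^{a_1a_2}$. Choose weights with $p_w=p^*$ and use
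$$
\tfrac12+w_{M_1}w_{M_2}\{\ell(Z^{**})-\tfrac12\}.
$$
Given $(Z_1^*,q_1,Z_2^*,q_2)$, the product of the weights has mean $\{1-p^*(q_1)\}\{1-p^*(q_2)\}$. The absolute bias is therefore at most $\kappa_k+\kappa_k^2/2$. Subtracting the transformation $Y_w$ for $\theta^{aa}$ gives total absolute bias at most $2\kappa_k\le4\rho^k$.

*Part (ii), lower bound.* Let arm $a_2$ have no events before $\tau$, and let neither arm have censoring before $\tau$. In arm $a_1$, use the family from part (i) with $j=1$, replacing censoring in $I_1$ by an event of cause 2.

Then $\theta^{a_1a_2}=\ell_2(1-\epsilon/x)$, while $\theta^{aa}$ is affine in $x$. The mean of any transformation is again a polynomial of degree at most $k$. Apply (2) and let $\ell_2\to1$. ∎

## D Proof of Proposition 2

Put $\omega=(1-g)/g$.

*Upper bound.* By (5), the absolute bias of $Y_w$ is at most $\frac12E|p_w(q)|$. The choice $p_w(q)=1-q$ gives $(1-g)/2$, since $Eq\ge1/E(1/q)\ge g$. Alternatively, take
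$$
p_w(q)=(1-q)\frac{1-\mathsf T_k(1-2q)}{2k^2q}.
$$
This is a polynomial of degree $k$, and $p_w(0)=1$ because $\mathsf T_k'(1)=k^2$. On $(0,1]$ it satisfies $|p_w(q)|\le(1/q-1)/k^2$. Theorem 1(iii) then bounds the absolute bias by $\omega/(2k^2)$.

*Lower bound.* Fix $s>0$. For $q\in[s/\omega,1-s]$ and $y\in\{0,1\}$, define a law as follows:

- with probability $1-s-q$, $T=\tau/4$ with a fixed cause;
- otherwise, $(T,J)$ is the constant used in $P_{q,y}$;
- $C=\tau/2$ with probability $s/(s+q)$, and $C=\tau$ otherwise.

This law lies in $\mathcal P^C_g$. A record is an early event, is censored, or reaches $\tau$, with probabilities $1-s-q$, $s$ and $q$. Only records that reach $\tau$ depend on $y$, and the targets for $y=1$ and $y=0$ differ by $s+q$.

The bias at $y=0$ minus the bias at $y=1$ is therefore a polynomial in $q$ of degree at most $k$, with value $s$ at $q=0$. Rescaling (1) to the interval $[s/\omega,1-s]$ gives
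$$
2b_k(\mathcal P_g^C,\infty)\ge s\,\kappa_k(\epsilon'),\qquad\epsilon'=\frac s{\omega(1-s)}.
$$
Choose $s=\frac14\min\{1-g,\omega/k^2\}$. Then $\epsilon'\le1/(3k^2)$, and convexity of $\operatorname{artanh}$ gives
$$
1/\kappa_k(\epsilon')\le\cosh\{2\operatorname{artanh}(3^{-1/2})\}=2 .
$$
Hence $b_k(\mathcal P_g^C,\infty)\ge s/4$, as claimed.

*The Kaplan–Meier estimator.* Use the same family. If some record reaches $\tau$, the estimate is $y$ times the fraction of records that are not early events. Otherwise it does not depend on $y$. The two biases thus differ by $s(1-q)^{k-1}$. Take $q=1/k$ and $s=\omega/k$, which is allowed when $k\ge1/g$. The difference is then at least $\omega/(ek)$. ∎

## E Proof of Theorem 3

*The remainder.* Let $f$ be bounded and measurable. The first term of $Y^{\rm AIPCW}(O;f,\widehat G)$ has mean
$$
E\big[\ell(Z)\,(G/\widehat G)\{(T\wedge\tau)-\}\big]=\theta+\int_{(0,\tau)}SQ\,\mathrm d(G/\widehat G).
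$$
By the product rule, the other two terms together have mean $-\int_{(0,\tau)}Sf\,\mathrm d(G/\widehat G)$. Since $\widetilde Q$ is independent of $O_0$,
$$
E\,Y^{\rm AIPCW}(O_0;\widetilde Q,\widehat G)-\theta=-\int_{(0,\tau)}S\,(E\widetilde Q-Q)\,\mathrm d(G/\widehat G).
$$
It therefore suffices to show that $|E\widetilde Q(u)-Q(u)|\le\kappa_ke_Q$ for every $u$.

*The bias of $\widetilde Q$.* Put $\Delta=\widehat Q-Q$. By (4) and $\sum_ia_i=p^*(0)=1$,
$$
E\widetilde Q(u)-Q(u)=\sum_{i=0}^ka_i\,E\{\Delta(L_i);\,N>i\}. \tag{7}
$$
Fix $t\in(u,\tau]$. The event $\{N>i,\,L_i<t\}$ occurs exactly when the first $i$ labels are 0 in a run started from $(u,t)$. By Lemma 1, the labels of that run are exchangeable. Their limiting frequency $q_t$ is at least $P(V\ge t)\ge\epsilon$. Hence
$$
\Big|\sum_ia_iP(N>i,\,L_i<t)\Big|=\Big|E\sum_ia_i(1-q_t)^i\Big|=|E\,p^*(q_t)|\le\kappa_k. \tag{8}
$$
For $u\le l<\tau$, we can write
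$$
\Delta(l)=\Delta(\tau-)I(l<\tau)-\int_{(u,\tau)}I(l<t)\,\mathrm d\Delta(t).
$$
Substituting this into (7) and applying (8) gives $|E\widetilde Q(u)-Q(u)|\le\kappa_ke_Q$. This proves (3).

*Optimality.* Take $\widehat Q\equiv1/2$. Let $\widehat G$ be the censoring survival function of $P_{\hat q,0}$, for any $\hat q\in[\epsilon,1]$. Under $P_{q,y}$ we then have $e_Q=1/2$ and $e_G=|1-q/\hat q|$.

Suppose a function of $k+1$ records satisfies (3) with constant $\lambda$. As in (6), the difference of its biases at $P_{q,0}$ and $P_{q,1}$ is a polynomial $p$ of degree at most $k+1$ with $p(0)=1$. It satisfies $|p(q)|\le\lambda|1-q/\hat q|$ on $[\epsilon,1]$, so it vanishes at $\hat q$.

Thus $p(q)/(1-q/\hat q)$ is a polynomial of degree at most $k$. It equals 1 at zero and is bounded in absolute value by $\lambda$ on $[\epsilon,1]$. By (1), $\lambda\ge\kappa_k$. ∎

## F Proof of Theorem 4

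*Part (i).* Since $\mathcal M_0\subset\mathcal M$, one inequality is immediate.

For the other, apply the algorithm to each arm of each set. Replace every record labelled 0 by a record censored at $\tau/2$. Replace every record labelled 1 by the complete record of $P_{1,y}$, where $y=\ell(Z^*)$. This uses only the observed data.

By Theorem 1, given $(X,\zeta)$ and the pairs $(Z^*,q)$ of both arms, the new records are independent draws from the laws $P_{q,y}$, with $q\ge\epsilon$. In arm $a$ we also have $E(y\mid X,\zeta)=\theta(P^a)$. After adjoining the pairs $(Z^*,q)$ to $\zeta$, the new data therefore follow a law in $\mathcal M_0$ with the same $P_X$ and the same $\psi$.

Any learner applied to the new data thus has worst-case risk over $\mathcal M$ no larger than its own worst-case risk over $\mathcal M_0$.

*A pair of alternatives.* Let $\sigma=\sigma_+-\sigma_-$ be the Jordan decomposition of a signed measure on $[\epsilon,1]$ of total variation norm one. Put
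$$
s=\int\mathrm d\sigma,\qquad t=\sum_{m=1}^k\Big|\int\phi_m\,\mathrm d\sigma\Big| .
$$
Define two mixtures for the data of one arm:
$$
\Pi_+=\int P_{q,1}^{\otimes k}\,\mathrm d\sigma_++\int P_{q,0}^{\otimes k}\,\mathrm d\sigma_-,\qquad
\Pi_-=\int P_{q,0}^{\otimes k}\,\mathrm d\sigma_++\int P_{q,1}^{\otimes k}\,\mathrm d\sigma_- .
$$
They give the same probability to the sample with no complete record. Summing over the remaining samples shows that their total variation distance is $t$.

Assign $(\Pi_+,\Pi_-)$ or $(\Pi_-,\Pi_+)$ to the two arms, independently. The resulting effects are $s$ and $-s$, and the laws of one set are within total variation distance $2t$.

*Part (ii).* With $p_w=p^*$, the observable function $E(Y_w^1-Y_w^0\mid X)$ is within $\kappa_k$ of $\psi(X)$. This gives the upper bound.

For attainment, let $q_0,\dots,q_k$ be the points of $[\epsilon,1]$ where $|p^*|=\kappa_k$, and let $l_0,\dots,l_k$ be their Lagrange basis polynomials. The numbers $l_i(0)$ and $p^*(q_i)$ have the same alternating signs. Since $\sum_il_i(0)p^*(q_i)=1$, the measure $\sigma=\kappa_k\sum_il_i(0)\delta_{q_i}$ has norm one.

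It satisfies $\int p\,\mathrm d\sigma=\kappa_kp(0)$ for every $p$ of degree at most $k$. Hence $s=\kappa_k$ and $t=0$.

*Part (iii).* The sample mean of $Y_w^1-Y_w^0$ gives the upper bound.

For the lower bound we use duality, following Polyanskiy and Wu (2019). The integral $\int p_w\,\mathrm d\sigma$ depends on $\sigma$ only through $k+1$ moments, so the finite-dimensional minimax theorem gives
$$
\beta_k(\epsilon,B)=\max_{\|\sigma\|\le1}\ \min_{\max_m|w_m|\le B}\int p_w\,\mathrm d\sigma=\max_{\|\sigma\|\le1}(s-Bt).
$$
The maximum is positive and the objective is homogeneous, so a maximizer has norm one. It satisfies $s\ge\beta_k(\epsilon,B)$ and $t\le1/B$.

Take $B=4n$. The two laws of the full sample are then within total variation distance $1/2$, and their effects are $\pm s$. Le Cam's two-point bound gives $\mathcal R_n\ge s/2$.

The consistency criterion follows from Theorem 2(iii), with $B=4n$ for necessity and $B=n^{1/4}$ for sufficiency. ∎
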